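# Uncertain multi-agent MILPs: The sample complexity of decentralized dual decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent Mixed Integer Linear Programs (MILPs) with $p$ coupling constraints and with local constraints known through independent samples. Falsone, Molinari and Prandini certified the output of a dual decomposition algorithm at violation level $\varepsilon$. In their sample size, every continuous variable of the system contributes a term of order $\varepsilon^{-1}\ln(1/\varepsilon)$. We prove that, if local ties are broken lexicographically, the variables of at most $p$ agents contribute such a term. The guarantee holds for all values of the dual variable at once. Deterministic local constraints enter it logarithmically. We also prove lower bounds for the algorithm itself, in the worst case over instances and tuning, when each agent may have at least eight uncertain inequalities per continuous variable. They show that our leading constant is exact as $\varepsilon\to0$. Under mild restrictions on the parameters, they also show that the whole bound is optimal up to a universal factor.

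**Keywords:** Multi-agent MILP, dual decomposition, scenario approach, sample complexity.

## 1. Introduction

We consider a population of cooperating agents that share a few resources. Each agent chooses continuous and discrete variables under private constraints, as happens when flexible loads are aggregated in a power grid. The resulting MILP is often too large for a centralized solver. In dual decomposition, a central unit announces resource prices and each agent answers by solving a small local problem. With a suitable tightening of the coupling constraints, this yields a feasible but generally sub-optimal solution (Vujanic et al. (2016); Falsone et al. (2019)).

When the local constraints are known only from data, one needs to know how many samples make the solution feasible for all but a fraction $\varepsilon$ of the unseen cases, with confidence $1-\beta$. Let $n_c$ be the number of continuous variables and $k_d$ the number of discrete combinations. For the optimal solution, order $\varepsilon^{-1}(n_c+\ln(k_d/\beta))$ samples suffice (Campi and Garatti (2008); Esfahani et al. (2015)). For the decentralized solution, Falsone et al. (2020) used statistical learning theory to certify every feasible point. This multiplies $n_c$ by $\ln(1/\varepsilon)$ and by the logarithm of the number of uncertain constraints.

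Manieri et al. (2023) carried the statistical learning analysis over to private data-sets and non-convex problems. Pantazis et al. (2022) gave a posteriori guarantees for entire feasible sets. Gallo et al. (2026) obtained a priori guarantees for sub-optimal solutions without the factor $\ln(1/\varepsilon)$, but only for additive uncertainty. The general theories of Garatti and Campi (2025), Garatti et al. (2026) and Calafiore (2026) require, in different forms, that the decision be stable under the addition of samples that it satisfies. Dual decomposition need not be stable in this sense, because a sample satisfied by the last iterate can alter earlier iterates, and hence the final price.

Our starting point is that the output is not an arbitrary feasible point: all agents are responding to the same price in $\mathbb R^p$. This leads to three contributions.

**Sample size:** with lexicographic tie-breaking, only $p$ agents contribute a factor $\ln(1/\varepsilon)$, however the price is computed from the data (Theorem 1). Uncertainty may affect all coefficients of the local constraints, and no non-degeneracy is assumed.

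**Scalability:** for fixed $p,\varepsilon,\beta$ and agents of bounded size, our explicit sample size is asymptotically equal, as $n_c$ grows, to the corresponding one for the centralized optimum.

**Tightness:** in the parameter range of Theorem 2, the bound matches the worst-case sample complexity of the algorithm of Falsone et al. (2020) up to a universal factor, and has the exact leading constant as $\varepsilon\to0$. In that range, no analysis covering all feasible points attains this constant once more than $p$ agents have two or more continuous variables.

## 2. Uncertain multi-agent MILP

Write $[M]=\{1,\dots,M\}$. Agent $i\in[m]$ chooses $x_i=(y_i,z_i)\in\mathbb R^{n_i}\times Z_i$, where $Z_i$ is a fixed set of at most $K_i$ integer vectors. Its constraint set is
$$X_i(\delta)=\{x_i\in\mathbb R^{n_i}\times Z_i:\ D_i(\delta)x_i\le d_i(\delta)\}.$$
The rows involving $y_i$ consist of at most $k_i\ge1$ rows that may depend on $\delta$ and at most $h_i\ge0$ further rows that do not. Rows involving only $z_i$ are not counted. We set
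$$n_c=\sum_i n_i\ge1,\qquad k_c=\sum_i k_i,\qquad k_d=\prod_iK_i .$$

Given independent samples $\delta^{(1)},\dots,\delta^{(N)}$ from an unknown probability $\mathbb P$, the data-driven program is
$$\min\ \sum_{i=1}^m c_i^\top x_i\quad\text{subject to}\quad \sum_{i=1}^mA_ix_i\le b,\qquad x_i\in X_i:=\bigcap_{j\in[N]}X_i(\delta^{(j)}),\tag{DDP$_N$}$$
with $b\in\mathbb R^p$, $p\ge1$. The violation probability of $x=(x_1,\dots,x_m)$ is
$$V(x)=\mathbb P\{\delta:\ x_i\notin X_i(\delta)\text{ for some }i\}.$$
As is customary, the events considered below are assumed measurable.

Theorem 1 of Falsone et al. (2020) gives $V\le\varepsilon$ for the decentralized solution, with confidence $1-\beta$, when
$$N\ge\frac5\varepsilon\Big[2n_c\log_2(4ek_c)\ln\frac{40}\varepsilon+\ln\frac{4k_d}\beta\Big].\tag{1}$$
For the centralized optimum, Esfahani et al. (2015) bound the probability of $V>\varepsilon$ by $k_d\sum_{j<n_c}\binom Nj\varepsilon^j(1-\varepsilon)^{N-j}$, under the usual scenario assumptions. A Chernoff estimate turns this into the sufficient condition
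$$N\ge\frac1\varepsilon\Big(n_c+L_0+\sqrt{2n_cL_0}\Big),\qquad L_0=\ln\frac{k_d}\beta.\tag{2}$$
In the next section we show that a condition of the form (2) also certifies the decentralized solution.

## 3. Decentralized solution with feasibility guarantees for all prices

The *response* of agent $i$ to the price $\lambda\in\mathbb R^p$ is
$$x_i(\lambda)=\text{the lexicographically smallest point of }\ \arg\min_{x_i\in X_i}(c_i+A_i^\top\lambda)^\top x_i.\tag{3}$$
It exists, for instance, when $X_i$ is non-empty and bounded. The tie-break is no restriction when the minimizer is unique. We write $x(\lambda)=(x_1(\lambda),\dots,x_m(\lambda))$.

**Algorithm 1** (Falsone et al. (2020), with tie-break (3)). Fix step sizes $\alpha(k)>0$ and a threshold $\gamma_T>0$. Start from $\lambda(0)=0$ with tightening off. For $k=0,1,\dots$:

1. Compute $g(k)=\sum_iA_ix_i(\lambda(k))-b$. If $g(k)\le0$, return $x(\lambda(k))$.
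2. If tightening is off, set $\rho=0$. Otherwise, set $\rho_j$ to the sum of the $p$ largest, over the agents, of the ranges of $[A_ix_i]_j$ recorded while tightening was on.
3. Set $\lambda(k+1)=\lambda(k)+\alpha(k)\max\{g(k)+\rho,0\}$.
4. Turn tightening on if the absolute or relative change of $\lambda$ is below $\gamma_T$.

All our results also hold for the projected update $\lambda(k+1)=\max\{\lambda(k)+\alpha(k)(g(k)+\rho),0\}$. We do not study termination, for which see Falsone et al. (2019).

Let $q=\min\{p,m\}$ and $r_i=\lfloor n_i/2\rfloor$. Our main result follows.

**Theorem 1** *Let $\varepsilon,\beta\in(0,1)$ and $R=\lfloor n_c/\varepsilon\rfloor$, and define*
$$\Phi=\sum_{I\subseteq[m],\,|I|=q}\ \prod_{i\in I}2\binom{Rk_i+h_i}{r_i},\qquad L=\ln\frac{4n_ck_d\Phi}{\beta}.$$
*Suppose that*
$$N\ge\frac1\varepsilon\Big(n_c+L+\sqrt{2n_cL}\Big).\tag{4}$$
*Then, with confidence at least $1-\beta$, we have $V(x(\lambda))\le\varepsilon$ simultaneously for all $\lambda\in\mathbb R^p$ at which the responses (3) exist. In particular, the probability that Algorithm 1 returns a point with $V>\varepsilon$ is at most $\beta$.*

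The proof counts the responses generated by a subsample of size $R$ and tests them on the remaining samples. Several ingredients are classical. Step 2 is the argument of Seidel (1995) for the upper bound theorem. Step 3 adapts the usual proof of the fractional Helly theorem (Matoušek (2002)), and gives a count of the kind obtained by Weibel (2012) for Minkowski sums. Step 4 follows the sampling method of Clarkson and Shor (1989); for related arguments about a single stable decision, see Bousquet et al. (2020) and Garatti and Campi (2025). Step 5 is a binomial tail estimate in the style of Alamo et al. (2015).

**Proof** *Step 1: least points.* Fix $a\in\mathbb R^n$ and order $\mathbb R^n$ by comparing $(a^\top y,y_1,\dots,y_n)$ lexicographically. If $v$ is the least point of the intersection of finitely many convex sets, then it is the least point of the intersection of at most $n$ of them.

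Indeed, the points preceding $v$ form a convex set, and adding this set to the family makes the intersection empty. By Helly's theorem, at most $n+1$ members already have empty intersection. The added set is one of them, since all the others contain $v$.

*Step 2: vertices.* A polyhedron $P\subseteq\mathbb R^n$ given by at most $\ell$ inequalities has at most $2\binom{\ell}{\lfloor n/2\rfloor}$ vertices.

Suppose first that the active rows at every point are linearly independent, and choose a linear function that is non-constant on every edge. Of the $n$ edges at a vertex, either $\lceil n/2\rceil$ go up or $\lceil n/2\rceil$ go down. The vertex is therefore the unique lowest or highest point of a face obtained by making $\lfloor n/2\rfloor$ rows active. This proves the bound.

In general, relax the right-hand sides by generic positive amounts tending to zero, which enforces the independence condition. For a vertex $v$ of $P$, take a linear function minimized over $P$ only at $v$. The relaxed polyhedra contain $P$ and have the same recession cone, so each has a minimizing vertex. Along a subsequence with constant basis, these vertices converge to a minimizer over $P$, that is, to $v$. Doing this for each $v$ in turn shows that some relaxation has at least as many vertices as $P$.

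*Step 3: joint responses.* Let $P_i\subseteq\mathbb R^{n_i}$ be given by at most $Rk_i+h_i$ inequalities. Let $y_i(\lambda)$ be the lexicographically smallest minimizer over $P_i$, when it exists, of a linear function whose coefficients are affine in $\lambda\in\mathbb R^p$. We claim that $(y_1(\lambda),\dots,y_m(\lambda))$ takes at most $\Phi$ values.

Each $y_i(\lambda)$ is a vertex, because the midpoint of two distinct points is preceded by one of them. For a vertex $v$ of $P_i$, let $C_{i,v}=\{\lambda:y_i(\lambda)=v\}$. The condition that $v$ precede another given point of $P_i$ is a strict or weak affine inequality in $\lambda$. Hence $C_{i,v}$ is convex.

Choose one price for each attained tuple, and let $C'_{i,v}\subseteq C_{i,v}$ be the convex hull of the chosen prices lying in $C_{i,v}$. For an attained tuple $(v_1,\dots,v_m)$, the set $\bigcap_iC'_{i,v_i}$ is compact and non-empty. Let $\lambda^*$ be its lexicographically smallest point. By Step 1, $\lambda^*$ is also the smallest point of $\bigcap_{i\in I}C'_{i,v_i}$ for some $I$ with $|I|=q$.

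Thus $I$ and $(v_i)_{i\in I}$ determine $\lambda^*$. In turn, $\lambda^*$ determines the whole tuple, since $v_i=y_i(\lambda^*)$ for all $i$. By Step 2 there are at most $\Phi$ choices of $I$ and $(v_i)_{i\in I}$, which proves the claim.

*Step 4: subsampling.* For $S\subseteq[N]$ and $z_i\in Z_i$, define the slice
$$P_i(S,z_i)=\{y_i:\ (y_i,z_i)\in X_i(\delta^{(j)})\ \text{for all }j\in S\}.$$
Let $\mathcal C(S)$ be the set of points $x=((y_i,z_i))_{i\in[m]}$ for which there is a common $\lambda$ such that each $y_i$ is the lexicographically smallest minimizer of the cost in (3) over $P_i(S,z_i)$. No optimality is required of the $z_i$.

Every response $x(\lambda)$ belongs to $\mathcal C([N])$. It therefore suffices to bound the probability of the event $E$ that some point of $\mathcal C([N])$ has $V>\varepsilon$.

Note that $n_c\le R\le N$. For $|S|=R$, let $E_S$ be the event that some point of $\mathcal C(S)$ has $V>\varepsilon$ and satisfies the constraints of all samples outside $S$. The set $\mathcal C(S)$ depends only on the samples in $S$, and has at most $k_d\Phi$ elements by Step 3. Hence
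$$\mathbb P^N(E_S)\le k_d\Phi(1-\varepsilon)^{N-R}.$$

Suppose $x$ witnesses $E$. By Step 1, each $y_i$ is the least point of $P_i(B_i,z_i)$ for some $B_i$ with $|B_i|\le n_i$. Since $x$ satisfies all the samples, it belongs to $\mathcal C(S)$ whenever $S\supseteq\bigcup_iB_i$. So at least $\binom{N-n_c}{R-n_c}$ of the events $E_S$ occur. Taking expectations gives
$$\mathbb P^N(E)\le k_d\Phi\,\frac{\binom NR}{\binom{N-n_c}{R-n_c}}(1-\varepsilon)^{N-R}=k_d\Phi\,\frac{\pi_N}{\pi_R},\tag{5}$$
where $\pi_M=\binom M{n_c}\varepsilon^{n_c}(1-\varepsilon)^{M-n_c}$.

*Step 5: the explicit bound.* A binomial variable with parameters $(R,\varepsilon)$ has mode $\lfloor(R+1)\varepsilon\rfloor=n_c$. By Markov's inequality, it lies in $\{0,\dots,2n_c-1\}$ with probability at least $1/2$. Thus $\pi_R\ge1/(4n_c)$.

With $\mu=N\varepsilon\ge n_c$, the Chernoff bound gives $\pi_N\le e^{n_c-\mu}(\mu/n_c)^{n_c}$, and the right-hand side decreases in $\mu$. Put $\xi=\sqrt{2L/n_c}$. Condition (4) reads $\mu\ge n_c(1+\xi+\xi^2/2)$. Since $1+\xi+\xi^2/2\le e^\xi$, we get $\pi_N\le e^{-n_c\xi^2/2}=e^{-L}$. Now (5) gives $\mathbb P^N(E)\le4n_ck_d\Phi e^{-L}=\beta$. ■

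Conditions (4) and (2) differ only through $L-L_0=\ln(4n_c\Phi)$. For fixed $p,\varepsilon,\beta$ and agents of bounded size with $n_i\geq1$, this is $O(\ln m)$, so the ratio of the two sample sizes tends to one. The same holds as $n_c\to\infty$ if some $n_i$ vanish, since those agents can be omitted in Step 3.

For example, take $m=1000$, $p=5$, $n_i=4$, $K_i=16$, $k_i=10$, $h_i=8$, $\varepsilon=0.05$ and $\beta=10^{-6}$. Then (1) asks for about $9.0\cdot10^7$ samples, (4) for $2.4\cdot10^5$, and (2) for $2.3\cdot10^5$.

Unlike (1), Theorem 1 involves a tie-break and the numbers $h_i$. We comment on both.

**Remark 1 (other tie-breaks).** Fix the constraints and $\mathbb P$. For Lebesgue-almost every cost vector, Theorem 1 covers any solver that returns a minimizer whose continuous part is a vertex of its slice.

To see this, fix the data, $z$, and a vertex $v$ of $\prod_iP_i([N],z_i)$. Let $C$ be the full-dimensional cone of costs minimized at $v$, and let $U$ be the subspace of continuous cost shifts generated by prices. Then $v$ is optimal at some price exactly when the continuous part of $c$ lies in $C+U$. It is the unique optimum at some price when that part lies in $\operatorname{int}C+U=\operatorname{int}(C+U)$. The boundary of a convex set has measure zero, and there are finitely many pairs $(z,v)$. By Fubini's theorem, for almost every $c$, all possible outputs belong to $\mathcal C([N])$ almost surely.

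**Remark 2 (deterministic rows).** The guarantee for all prices cannot hold independently of the $h_i$. Take $p=1$, $n_i=4$, $k_i=1$, and list $[M]^m$ as $a(1),\dots,a(M^m)$. Confine the variables $(t,s,u,w)$ of agent $i$ to the convex hull of the points $(l,l^2,a_i(l),a_i(l)^2)$, and let the cost in (3) be $s-2\lambda t$. Each sample draws $(i,j)$ uniformly from $[m]\times[M]$ and imposes $w-2ju+j^2\ge1$ on agent $i$.

If every agent has an index $j$ that was never drawn, some price $\lambda=l$ selects these indices, and $V(x(\lambda))=1/M$. By the coupon collector estimate, for fixed $m$ and $N\le\frac12mM\ln M$ this has probability tending to one as $M\to\infty$. All $m$ agents then contribute a logarithm.

## 4. Tightness of the guarantees

Fix the sizes $m,p,n_i,k_i,h_i,K_i$. Let $N^\star(\varepsilon,\beta)$ be the least $N_0\ge1$ such that Algorithm 1 returns a point with $V>\varepsilon$ with probability at most $\beta$, for every $N\ge N_0$, every instance with these sizes, every $\mathbb P$, and every tuning $(\alpha,\gamma_T)$. Define
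$$\sigma_p=\max_{|I|=q}\sum_{i\in I}r_i,\qquad H=\max_{|I|=q}\sum_{i\in I}r_i\ln\frac{n_ck_i}{n_i\varepsilon}.$$

**Theorem 2** *Suppose that $n_i\ge1$ and $k_i\ge8n_i$ for all $i$.*

*(a) For fixed sizes and fixed $\beta\in(0,1)$,*
$$\lim_{\varepsilon\to0}\frac{N^\star(\varepsilon,\beta)}{\varepsilon^{-1}\ln(1/\varepsilon)}=\sigma_p .$$

*(b) There is a universal $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $\beta\le1/4$ and $h_i\le n_ck_i/\varepsilon$ for all $i$, then*
$$N^\star(\varepsilon,\beta)=\Theta\Big(\frac{n_c+\ln k_d+\ln(1/\beta)+H}{\varepsilon}\Big),$$
*with universal implied constants.*

*The lower bounds hold for every prescribed sequence of positive step sizes, with $\gamma_T$ small enough for the instance.*

For comparison, the leading constant of (1) is $10n_c\log_2(4ek_c)$.

To prove the lower bounds, we must make the algorithm stop at a bad price. The next lemma builds an agent whose early responses record in the price which constraints are missing from the data, and whose last response violates them. The polytope used for the last response is in the spirit of the deformed products of Amenta and Ziegler (1999).

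**Lemma 3** *Let $r,M\ge1$ and $T>rM$ be integers, and let $\alpha(k)>0$. There is an agent with variables $y\in\mathbb R^{2r}$, a linear cost, a scalar linear consumption $g(y)$, and the following constraints:*

- *$6r+2$ permanent rows, which define a bounded set;*
- *for each "option" $(\ell,j)\in[r]\times[M]$, a group of five rows, with a plain version and a stronger, marked version.*

*Impose the permanent rows and any one version of each group. Let $a_\ell$ be the least $j$ for which $(\ell,j)$ is plain, or $0$ if there is none. Then the recursion*
$$\lambda(0)=0,\qquad\lambda(k+1)=\lambda(k)+\alpha(k)\,g(y(\lambda(k)))\tag{6}$$
*has $g>0$ for $k<T$ and $g\le0$ for $k=T$. Moreover, $y(\lambda(T))$ violates the marked version of $(\ell,a_\ell)$ whenever $a_\ell\ne0$.*

**Proof** *Nominal trajectory.* Let $T_0=T-rM-1$. Assign the iterations $T_0+1,\dots,T-1$ to the options in the order
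$$(r,1),\dots,(r,M),\ (r-1,1),\dots,(1,M).$$
Set $\Lambda_0=0$ and $\Lambda_{k+1}=\Lambda_k+2\alpha(k)(T-\max\{k,T_0\})$ for $k<T$. On the plane, define
$$J_\lambda(t,s)=s+2(\Lambda_T-\lambda)t.$$
For $T_0\le k\le T$, let $Q_k=(k-T,s_k)$, where $s_T=0$ and $s_k=s_{k+1}+2\Lambda_T-\Lambda_k-\Lambda_{k+1}>0$ for $k<T$. Then
$$J_\lambda(Q_{k+1})-J_\lambda(Q_k)=\Lambda_k+\Lambda_{k+1}-2\lambda.\tag{7}$$
Among these points, $Q_k$ is therefore the unique minimizer of $J_{\Lambda_k}$, and $Q_{T_0}$ is also the unique minimizer of $J_{-1}$.

Let $\theta>0$ be small. If iteration $k$ is assigned to $(\ell,j)$, set $\mu_k=\Lambda_k+\theta^\ell/2$. Let $Q'_k$ be the point with first coordinate $k-T-\theta^\ell j/(2\alpha(k))$ and with $J_{\mu_k}(Q'_k)=J_{\mu_k}(Q_k)$. Thus
$$J_\lambda(Q'_k)-J_\lambda(Q_k)=(\lambda-\mu_k)\,\theta^\ell j/\alpha(k).\tag{8}$$

*The agent.* Write $y=(u,w)\in\mathbb R^r\times\mathbb R^r$ and define
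$$t(y)=\sum_\ell\theta^\ell u_\ell,\qquad s(y)=\sum_\ell\theta^{2\ell}w_\ell,\qquad\tau_\ell(u)=\sum_{\ell'>\ell}\theta^{\ell'-\ell}u_{\ell'},$$
$$\psi_{\ell j}(y)=w_\ell-2j\big(u_\ell+\tau_\ell(u)\big)+j^2 .$$
Call $(t(y),s(y))$ the *image* of $y$. The cost is $s+2\Lambda_Tt$ and the consumption is $g=-2t$, so at price $\lambda$ the agent minimizes $J_\lambda$ of the image.

Denote by $[\mu,Q]$ the row $J_\mu(t(y),s(y))\ge J_\mu(Q)$, and call such rows *planar*. The plain group of option $(\ell,j)$, assigned to iteration $k$, is
$$[\Lambda_k+\sqrt\theta,Q_k],\qquad[\mu_k,Q_k],\qquad[\Lambda_k-\theta,Q'_k],\qquad\psi_{\ell j}\ge\tfrac12|u_\ell-j|,$$
where the last condition counts as two rows. The marked version replaces $Q'_k$ by $Q_k$ in the third row and adds $1/4$ to the right-hand side of the last condition. By (8), it implies the plain version.

The permanent rows are $[-1,Q_{T_0}]$ and $[\Lambda_{T_0}+\theta,Q_{T_0}]$, the conditions $\psi_{\ell0}\ge\frac12|u_\ell|$ for $\ell\in[r]$, and a box containing all the points defined next.

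*Feasible points.* For $a\in\{0,\dots,M\}^r$, let $v_a$ have coordinates $u_\ell=a_\ell$ and $w_\ell=a_\ell^2+2a_\ell\tau_\ell(a)$. Its image is $(t_a,t_a^2)$, where $t_a=\sum_\ell\theta^\ell a_\ell$. Lift each of the points $Q_k,Q'_k$ with $k<T$, say $(t,s)$, by setting $u_1=t/\theta$, $w_1=s/\theta^2$ and all other coordinates to zero.

We claim that, for small $\theta$, all these points satisfy all rows in both versions, with two exceptions: $v_a$ violates the marked groups $(\ell,a_\ell)$ with $a_\ell\neq0$, and the lift of $Q'_k$ violates the marked group of iteration $k$.

Consider first the planar rows. As $\theta\to0$, we have $Q'_k\to Q_k$ and $(t_a,t_a^2)\to Q_T$. By (7) and continuity, the planar rows of index $k$ hold strictly at every point whose limit is not $Q_k$. At $Q_k$ and $Q'_k$ the claim follows from (8).

Now consider the rows involving $\psi$. For small $\theta$ we have $0\le\tau_\ell(a)\le1/8$, so
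$$\psi_{\ell j}(v_a)=(a_\ell-j)^2+2(a_\ell-j)\tau_\ell(a)$$
is zero for $j=a_\ell$ and at least $\frac12|a_\ell-j|+\frac14$ otherwise. At a lifted point, $u_1<0$ and, for small $\theta$, $w_1\ge|u_1|$. Hence $\psi_{\ell j}\ge|u_\ell|+j^2$ for all $\ell$ and $j\ge0$, which implies the required inequalities. This proves the claim.

*Iterations before $T$.* Suppose a feasible point makes two planar rows active, with parameters $\mu'<\mu''$. For $\mu'<\lambda<\mu''$, the function $J_\lambda$ is a strict convex combination of $J_{\mu'}$ and $J_{\mu''}$. Every minimizer then has the same image as that point.

For $k\le T_0$, the two permanent planar rows thus give $\lambda(k)=\Lambda_k$ and image $Q_{T_0}$. Next, at the iteration $k$ assigned to $(\ell,j)$, we show by induction that
$$\lambda(k)=\Lambda_k+\sum_{\ell'>\ell}\theta^{\ell'}a_{\ell'}+\theta^\ell a_\ell\,\mathbf 1\{0<a_\ell<j\}.$$
The sum is at most $\theta^\ell/8$, and we may assume $(M+1)\theta<\sqrt\theta$. There are three cases.

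- If $0<a_\ell<j$, then $\mu_k<\lambda(k)<\Lambda_k+\sqrt\theta$. The first two rows of the group give image $Q_k$.
- If $a_\ell=0$ or $a_\ell>j$, the group is marked and $\Lambda_k-\theta<\lambda(k)<\mu_k$. The second and third rows give image $Q_k$.
- If $a_\ell=j$, the group is plain and $\Lambda_k-\theta<\lambda(k)<\mu_k$. The second and third rows give image $Q'_k$.

In the first two cases the price increases by $\Lambda_{k+1}-\Lambda_k$. In the third it increases by a further $\theta^\ell j$. This completes the induction. All these responses have $g>0$, and $\lambda(T)=\Lambda_T+t_a$.

*Iteration $T$.* The agent now minimizes $s-2t_at$. We have the identity
$$s(y)-2t_at(y)+t_a^2=\sum_\ell\theta^{2\ell}\big[\psi_{\ell a_\ell}(y)-2\tau_\ell(a)(u_\ell-a_\ell)\big],$$
because both sides have the same linear part and vanish at $v_a$. On the feasible set, each bracket is at least $\frac12\psi_{\ell a_\ell}\ge\frac14|u_\ell-a_\ell|$. The sum is therefore non-negative, and vanishes only at $v_a$. Since $v_a$ is feasible, it is the unique minimizer. Finally, $g(v_a)=-2t_a\le0$. ■

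**Proof of Theorem 2** *Upper bounds.* For fixed sizes, $L=\sigma_p\ln(1/\varepsilon)+O(1)$, so Theorem 1 gives the upper bound in (a). For (b), we use $2^q\binom mq\le3^m\le3^{n_c}$. If $r_i\ge1$, then $r_i\ge n_i/3$ and
$$\binom{Rk_i+h_i}{r_i}\le\Big(\frac{6e\,n_ck_i}{n_i\varepsilon}\Big)^{r_i}.$$
Hence $\ln\Phi\le H+3n_c$, and Theorem 1 gives the upper bound in (b).

*Assembling the agents.* Let $I$ be a non-empty set of at most $p$ agents with $r_i\ge1$, and let $\sigma=\sum_{i\in I}r_i$. (If no such set exists, then $\sigma_p=H=0$ and this construction is not needed.) Build each $i\in I$ from Lemma 3, with $r=r_i$, a common $T$, and its own coupling row $g_i(y_i)\le0$. Fix all other variables at zero and let the unused coupling rows be $0\le0$.

Call each of the $\sigma$ pairs $(i,\ell)$ a *menu*, and set $\kappa_i=\lfloor k_i/(4n_i)\rfloor-1\ge1$. Each sample will contain the permanent rows and at most $\kappa_i$ groups from each menu of agent $i$. Allowing two rows to fix a spare variable, this takes at most
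$$6r_i+4+5r_i\kappa_i\le4n_i(\kappa_i+1)\le k_i$$
rows, so the instance has the prescribed sizes.

Suppose every group appears in the data. Then Lemma 3 applies, an option being marked if some sample marks it. There are finitely many marking patterns, and each gives non-zero price increments before iteration $T$. For $\gamma_T$ small enough, tightening therefore stays off. Algorithm 1 then follows (6) in each used coordinate and stops at iteration $T$. In each menu that has an unmarked option, the output violates the marked version of one such option.

*The logarithmic term.* Let $\bar\varepsilon=-\ln(1-\varepsilon)\le1$, fix $\eta\in(0,1/4]$, and set
$$\zeta=\sigma/\bar\varepsilon,\qquad M=\lceil\zeta^{1-\eta}\rceil,\qquad\omega=M/\zeta,\qquad N=\lfloor(1-2\eta)\zeta\ln\zeta\rfloor.$$
We take $\varepsilon$ small enough that $\omega<1$ and $N\geq1$. Every menu has $M$ options. Independently for each menu, a sample contains the group of one uniformly drawn option, marked with probability $\omega$.

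Some group is missing from the data with probability at most $\sigma Me^{-N/M}$. Given the numbers $N_j$ of draws of the options of a menu, all of them are marked with probability
$$\prod_j\big(1-(1-\omega)^{N_j}\big)\le\exp\Big(-\sum_j(1-\omega)^{N_j}\Big)\le\exp\big(-M(1-\omega)^{N/M}\big),$$
by Jensen's inequality. Since $\sigma\le\zeta$, every group appears and every menu has an unmarked option, except with probability at most
$$\zeta Me^{-N/M}+\zeta\exp\big(-M(1-\omega)^{N/M}\big).$$
This expression depends only on $\zeta$ and $\eta$. It tends to zero as $\zeta\to\infty$, because $N/M$ and $M(1-\omega)^{N/M}$ are both $\zeta^{\eta+o(1)}$.

A new sample marks a given option with probability $1/\zeta$, independently across menus. Outside the exceptional event, the output thus has $V\ge1-(1-1/\zeta)^\sigma>\varepsilon$. Since $\zeta\ge1/\bar\varepsilon$, it follows that
$$N^\star\ge(1-2\eta)\frac\sigma{\bar\varepsilon}\ln\frac\sigma{\bar\varepsilon}\tag{9}$$
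for all $\varepsilon$ below a threshold depending only on $\eta$ and $\beta$. Taking $\sigma=\sigma_p$ and letting $\eta\to0$ proves (a). For $\eta=1/4$ and $\beta\le1/4$, the threshold is universal.

*The remaining terms.* Let $\beta\le1/4$ and $N=N^\star$. Consider menus $\nu$ with $M_\nu\ge1$ options, and suppose that the output violates the marked version of an unmarked option in every menu that has one. Let each sample mark each option independently with probability $1-(M_\nu+1)^{-1/N}$.

An option is never marked with probability $1/(M_\nu+1)$. So each menu, independently, has an unmarked option with probability at least $1/2$. Give menu $\nu$ the weight $\ln(M_\nu+1)$, and let $W$ be the total weight. By comparison with fair coins and symmetry, the menus with an unmarked option have weight at least $W/2$ with probability at least $1/2$. In that case $V\ge1-e^{-W/(2N)}$. Since $\beta<1/2$, we conclude that
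$$N^\star\ge W/(2\bar\varepsilon).\tag{10}$$

We apply (10) to three instances. The first two have trivial coupling constraints, so the algorithm stops at once, and their unused variables are fixed.

1. Every continuous variable is maximized over $[0,1]$. It forms a menu with one option, whose mark forces the variable to zero. Here $W=n_c\ln2$.
2. For each agent with $K_i\ge2$, the set $Z_i$ consists of the origin and $K_i-1$ unit vectors, and the sum of the coordinates is maximized. Marking option $j$ forces coordinate $j$ to zero. Here $W=\ln k_d$.
3. The agents in $I$ are assembled as above with $M=\kappa_i$, and every sample contains every group. Here $W=W_I:=\sum_{i\in I}r_i\ln\lfloor k_i/(4n_i)\rfloor$.

In addition, take a single variable of the first kind, marked with probability $1-e^{-2\bar\varepsilon}>\varepsilon$. It is never marked with probability $e^{-2N\bar\varepsilon}$, so $N^\star\ge\ln(1/\beta)/(2\bar\varepsilon)$.

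Finally, let $I$ attain the maximum defining $H$, with the agents having $r_i=0$ removed. Since $\lfloor k_i/(4n_i)\rfloor\ge k_i/(8n_i)$ and $\sigma\le n_c/2$,
$$H=\sigma\ln\frac\sigma\varepsilon+\sigma\ln\frac{n_c}\sigma+\sum_{i\in I}r_i\ln\frac{k_i}{n_i}\le\sigma\ln\frac\sigma\varepsilon+W_I+2n_c.$$
For small $\varepsilon$ we have $\bar\varepsilon\le2\varepsilon$. The bounds above then show that each of $n_c$, $\ln k_d$, $\ln(1/\beta)$, $W_I$ and $\sigma\ln(\sigma/\varepsilon)$ is at most a universal multiple of $\varepsilon N^\star$. This proves (b). ■

**Remark 3 (all feasible points).** Under the size assumptions of Theorem 2, carry out the construction behind (9) with $p=m$, and then replace the costs and coupling constraints by trivial ones. The bad point remains feasible, and it now minimizes every local problem. Hence, whatever $p$ is, a guarantee covering all feasible points, or all tie-breaks for all costs, needs a leading constant of at least $\sum_{i=1}^mr_i$. The reduction to $\sigma_p$ cannot be obtained by sharpening the uniform analysis behind (1).

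## 5. Conclusions

We showed that, with lexicographic tie-breaking, the extra data needed to certify a price-based solution is governed by the sizes of $p$ agents. In the range of Theorem 2, the resulting bound gives the worst-case sample complexity of Algorithm 1, with the exact leading constant as $\varepsilon\to0$.

The lower bounds concern this algorithm and use instances in which tightening is never activated. They do not rule out smaller sample sizes for particular thresholds, or for methods that go on to solve a coupled problem exactly. The best constant in the regime of many agents with discrete variables also remains open.
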